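\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\setto}{\rightrightarrows}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\StrFix}{\operatorname{\mathbf{Fix}}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}

\title{A Nearest Point Proof of Convergence for\\ Unions of Paracontracting Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
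We give a short, self-contained proof of a theorem of Tam~(2018): the iteration of a union paracontracting operator converges whenever it starts near a strong fixed point. The limit is identified in advance as the point in the closure of the orbit which is nearest to the strong fixed point. The proof extracts no subsequences and needs no estimate on the lengths of the steps. The theorem of Elsner, Koltracht~\&~Neumann~(1992), on which the original proof depends, is not used and follows as a corollary.
\end{abstract}

\section{Preliminaries}

Let $X=\R^k$ with norm $\|\cdot\|$. We write $\B(x;\delta)$ for the closed ball with centre $x$ and radius $\delta>0$, and $\cl$ for closure. For a map $S:X\to X$, put $\Fix S:=\{x\in X:S(x)=x\}$.

\begin{definition}[Paracontracting operators \cite{EKN}]
A map $S:X\to X$ is \emph{paracontracting} if it is continuous and, for all $x\in X$ and $y\in\Fix S$,
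\begin{equation}\label{eq:para}
\|S(x)-y\|\leq\|x-y\|,\quad\text{with equality only if }S(x)=x.
\end{equation}
\end{definition}

The operators studied by Tam switch between finitely many such maps, and the available choices depend on the current point.

\begin{definition}[Union paracontracting operators \cite{Tam}]\label{def:union}
Let $\{T_i\}_{i\in I}$ be a finite family of paracontracting maps on $X$, and let the \emph{active selector} $\phi:X\setto I$ be such that
\begin{enumerate}[label=(P\arabic*)]
\item\label{P:nonempty} $\phi$ has nonempty values, and
\item\label{P:closed} the set $D_i:=\{x\in X:i\in\phi(x)\}$ is closed for each $i\in I$.
\end{enumerate}
Then the operator $T:X\setto X$ given by $T(x):=\{T_i(x):i\in\phi(x)\}$ is called \emph{union paracontracting}.
\end{definition}

In \cite{Tam}, Property~\ref{P:closed} is phrased as outer semicontinuity of $\phi$: if $x_n\to x$, $i_n\to i$ and $i_n\in\phi(x_n)$, then $i\in\phi(x)$. This is the same condition, because a convergent sequence in the finite set $I$ is eventually constant.

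The \emph{fixed points} and the \emph{strong fixed points} of $T$ form, respectively, the sets
$$\Fix T:=\{x\in X:x\in T(x)\}\quad\text{and}\quad\StrFix T:=\{x\in X:T(x)=\{x\}\}.$$

\section{The Main Result: Convergence to the nearest point}

The following observation will be applied twice, first at the strong fixed point and then at the limit.

\begin{proposition}\label{prop:ball}
Given a point $z\in X$ and finitely many closed subsets of $X$, every sufficiently small ball centred at $z$ meets only those of the sets which contain $z$.
\end{proposition}
\begin{proof}
The union of the remaining sets is closed and does not contain $z$.
\end{proof}

The next statement is \cite[Theorem~2.2]{Tam} in full.

\begin{theorem}[Local convergence around strong fixed points]\label{th:main}
Let $T:X\setto X$ be union paracontracting, let $x^*\in\StrFix T$, and put
$$r:=\sup\{\delta>0:\phi(x)\subseteq\phi(x^*)\text{ for all }x\in\B(x^*;\delta)\}.$$
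Then $r\in(0,+\infty]$, and each ball $B:=\B(x^*;\epsilon)$ with $0<\epsilon<r$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{it:stable} If $x\in B$ and $y\in T(x)$, then $\|y-x^*\|\leq\|x-x^*\|$.
\item\label{it:converge} If $x_0\in B$ and $x_{n+1}\in T(x_n)$ for all $n\in\N$, then $(x_n)_{n\in\N}$ has a limit in $\Fix T\cap B$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The ball $B$ is invariant.} Proposition~\ref{prop:ball}, applied to $x^*$ and the sets $D_i$, gives $r>0$. If $x\in B$ and $i\in\phi(x)$, then $i\in\phi(x^*)$, so $T_i(x^*)\in T(x^*)=\{x^*\}$. For all such $x$ and $i$, \eqref{eq:para} therefore gives
\begin{equation}\label{eq:descent}
\|T_i(x)-x^*\|\leq\|x-x^*\|,\quad\text{with equality only if }T_i(x)=x.
\end{equation}
This proves \ref{it:stable}, and shows that the sequence in \ref{it:converge} stays in $B$.

\smallskip
\emph{Step 2: The nearest point is fixed.} Write $x_{n+1}=T_{i_n}(x_n)$ with $i_n\in\phi(x_n)$, and set
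\begin{equation}\label{eq:C}
C_i:=\cl\{x_n:i_n=i\},\qquad C:=\bigcup_{i\in I}C_i=\cl\{x_n:n\in\N\}.
\end{equation}
Then $C_i\subseteq D_i$ since $D_i$ is closed, and $T_i(C_i)\subseteq C$ since $T_i$ is continuous. Let $\ox$ be a point of the compact set $C\subseteq B$ nearest to $x^*$. If $\ox\in C_i$, then $i\in\phi(\ox)$, and $T_i(\ox)$ lies in $C$, so it is no nearer to $x^*$ than $\ox$ is. By \eqref{eq:descent},
\begin{equation}\label{eq:fixed}
\ox\in C_i\quad\Longrightarrow\quad i\in\phi(\ox)\ \text{ and }\ T_i(\ox)=\ox.
\end{equation}
As $\ox$ belongs to some $C_i$, we have $\ox\in\Fix T\cap B$.

\smallskip
\emph{Step 3: The nearest point is the limit.} By Proposition~\ref{prop:ball}, any sufficiently small ball $U$ centred at $\ox$ meets only those $C_i$ which contain $\ox$. Since $\ox\in C$, some iterate lies in $U$. Whenever $x_n\in U$, the ball $U$ meets $C_{i_n}$, so $T_{i_n}$ fixes $\ox$ by \eqref{eq:fixed}, and then $x_{n+1}\in U$ by \eqref{eq:para}. Thus the sequence enters every such ball and never leaves it; that is, $x_n\to\ox$.
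\end{proof}

\begin{remark}[Earlier proofs]
We know of two earlier routes to Theorem~\ref{th:main}\ref{it:converge}.

Tam's proof follows that of Bauschke~\&~Noll \cite[Theorem~1]{BN} for the Douglas--Rachford operator. It discards the maps used only finitely often and then quotes \cite[Theorem~1]{EKN}, which carries the difficulty. The usual argument for results of that kind is written out in \cite[Theorem~4.1]{DT} for relaxed nonexpansive maps and in \cite[Lemma~7]{Lin} for linear contractions. One takes a convergent subsequence and supposes that some map moves its limit. One then follows the orbit from each term of the subsequence until such a map is first applied, and extracts again so that this map is always the same. The iterates at these times are shown to have the same limit, which leads to a contradiction with the convergence of $\|x_n-x^*\|$. Convergence of the whole sequence, and membership of the limit in $\Fix T$, are deduced afterwards.

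Zaslavski \cite[Theorem~2.2]{Zas} gives a direct proof when the maps have a common fixed point; it applies here after restricting to $B$ and to the indices in $\phi(x^*)$. He establishes a uniform decrease estimate by compactness, and sums it to obtain $\|x_{n+1}-x_n\|\to0$. He then compares these step lengths with the displacements of the maps near a cluster point, in order to trap the late iterates there.

In the proof above, the single minimisation in Step~2 takes the place of the nested subsequences of the first route and of the estimates of the second.
\end{remark}

\begin{remark}[Origin of the ingredients]
Trapping the iterates in a ball on which only maps fixing the centre are applied is an idea from the proofs of \cite[Theorem~2]{BN} and \cite[Theorem~2.2]{Zas}. These are the closest precedents for Step~3, and both rely on $\|x_{n+1}-x_n\|\to0$. Step~1 is essentially as in \cite{BN,Tam}; the formulation by closed sets appears in \cite[Proposition~3.3]{DT} and \cite[Lemma~4.5]{AL1}. Finding a fixed point by minimising over a compact invariant set is also classical, as in the textbook proof of Edelstein's theorem \cite{Ede}. What we add is the use of the sets $C_i$ together with the nearest point $\ox$. The set $D_i$ records where $T_i$ may be applied, whereas $C_i$ records where it is applied. The maps which move $\ox$ are thereby excluded from a neighbourhood of $\ox$ for all $n$ at once.
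\end{remark}

\begin{remark}[Activity at the limit]
The proof in the arXiv version of \cite{Tam} ends with the inclusion $\Fix T_i\subseteq\Fix T$ for an index $i$ used infinitely often. This inclusion can fail. On $\R$, take $T_1=\Id$, $T_2=0$, $D_1=[-1,1]$, $D_2=\R$ and $x^*=0$. The constant sequence $x_n=1$ uses only $T_1$, yet $\Fix T_1=\R$ and $\Fix T=[-1,1]$. One needs to know that $i$ is active at the limit. In \cite[Theorem~4.2]{DT} this is checked by a separate limiting argument, while here it is part of \eqref{eq:fixed}.
\end{remark}

\begin{remark}[Metric spaces]
The linear structure of $X$ played no role. The proof holds unchanged in any metric space whose closed balls are compact, which is the setting of \cite{Zas}.
\end{remark}

The convergence theorem on which the original proof rests \cite[Theorem~1]{EKN} is now a special case.

\begin{corollary}[Elsner--Koltracht--Neumann]
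Let $\{T_i\}_{i\in I}$ be a finite family of paracontracting maps on $X$. Let $x_0\in X$ and $x_{n+1}=T_{i_n}(x_n)$ for all $n\in\N$, where every $i\in I$ occurs infinitely often in $(i_n)_{n\in\N}$. Then $(x_n)_{n\in\N}$ converges exactly when $F:=\bigcap_{i\in I}\Fix T_i$ is nonempty, and its limit then lies in $F$.
\end{corollary}
\begin{proof}
If $x^*\in F$, apply Theorem~\ref{th:main} with $\phi\equiv I$, for which $x^*\in\StrFix T$ and $r=+\infty$. Conversely, if $x_n\to\ox$ and $i\in I$, then $x_{n+1}=T_i(x_n)$ for infinitely many $n$, so $T_i(\ox)=\ox$ by continuity.
\end{proof}

\section{An Application: Hard thresholding from any starting point}

The strong fixed point served only to bound the orbit and to supply a function, $\|\cdot-x^*\|$, to minimise in Step~2. To illustrate this, we revisit the application in \cite[\S3]{Tam} and minimise the objective function instead. Nothing in this section is needed for Theorem~\ref{th:main}.

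Let $\|\cdot\|$ be the Euclidean norm, let $s\in\{0,\dots,k-1\}$, and let $f:X\to\R$ be convex and differentiable with an $L$-Lipschitz gradient, where $L>0$. We use the descent lemma and the Baillon--Haddad theorem \cite{BH}, which state respectively that, for all $x,y\in X$,
\begin{gather}
f(y)\leq f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{L}{2}\|y-x\|^2,\label{eq:DL}\\
\langle\nabla f(x)-\nabla f(y),x-y\rangle\geq\tfrac1L\|\nabla f(x)-\nabla f(y)\|^2.\label{eq:BH}
\end{gather}
The set $\mathcal{A}$ of vectors with at most $s$ nonzero entries is the union of the $s$-dimensional coordinate subspaces $\{A_i\}_{i\in I}$. Writing $P$ for the (possibly set-valued) nearest point projector, the forward-backward operator for minimising $f$ over $\mathcal{A}$ is
$$T:=P_{\mathcal{A}}\circ Q,\qquad Q:=\Id-\gamma\nabla f.$$

\begin{proposition}[Convergence of bounded sequences]\label{prop:iht}
Let $0<\gamma<1/L$. Every bounded sequence with $x_{n+1}\in T(x_n)$ for all $n\in\N$ converges to a fixed point of $T$, and this point is a local minimiser of $f$ on $\mathcal{A}$.
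\end{proposition}
\begin{proof}
We first verify that $T$ is union paracontracting, as observed in \cite{Tam}. Take $T_i:=P_{A_i}\circ Q$ and
$$\phi(x):=\{i\in I:\dist(Q(x),A_i)=\dist(Q(x),\mathcal{A})\}.$$
Then $T(x)=\{T_i(x):i\in\phi(x)\}$, \ref{P:nonempty} holds since $I$ is finite, and \ref{P:closed} holds by continuity. Each $T_i$ is continuous. If $T_i(y)=y$, then $T_i(x)-y=P_{A_i}(Q(x)-Q(y))$, so \eqref{eq:BH} gives
$$\|T_i(x)-y\|^2\leq\|Q(x)-Q(y)\|^2\leq\|x-y\|^2-\gamma\left(\tfrac2L-\gamma\right)\|\nabla f(x)-\nabla f(y)\|^2.$$
If $\|T_i(x)-y\|=\|x-y\|$, this forces $Q(x)-Q(y)\in A_i$ and $\nabla f(x)=\nabla f(y)$, whence $T_i(x)-y=x-y$. Thus $T_i$ satisfies \eqref{eq:para}.

Next, let $x\in\mathcal{A}$ and $y\in T(x)$. Expanding $\|y-Q(x)\|^2\leq\|x-Q(x)\|^2$ and using \eqref{eq:DL} gives the standard estimate (see \cite{BE})
\begin{equation}\label{eq:decrease}
f(y)\leq f(x)-\tfrac12\left(\tfrac1\gamma-L\right)\|y-x\|^2.
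\end{equation}
Discard $x_0$, so that the sequence lies in the closed set $\mathcal{A}$, and define $C_i$ and $C$ by \eqref{eq:C}. Let $\ox$ minimise $f$ over the compact set $C\subseteq\mathcal{A}$. If $\ox\in C_i$, then $i\in\phi(\ox)$ and $T_i(\ox)\in C$ as in Step~2, so \eqref{eq:decrease} forces $T_i(\ox)=\ox$. Hence \eqref{eq:fixed} holds and $\ox\in\Fix T$. Step~3, which makes no reference to $x^*$, gives $x_n\to\ox$.

Finally, $\ox\in P_{\mathcal{A}}(Q(\ox))$ implies that $\ox=P_{A_i}(Q(\ox))$ for every $A_i$ containing $\ox$. So $\nabla f(\ox)$ is orthogonal to each such $A_i$, and $\ox$ minimises the convex function $f$ on it. By Proposition~\ref{prop:ball}, no other $A_i$ meets a small ball centred at $\ox$.
\end{proof}

\begin{remark}[Step sizes and related results]
The result in \cite[Corollary~3.3]{Tam} allows any $\gamma\in(0,2/L)$, but requires a starting point near a strong fixed point. Proposition~\ref{prop:iht} fails already for $\gamma=1/L$. Indeed, for $k=2$, $s=1$, $f(x)=\frac12\|x-(1,1)\|^2$ and $\gamma=1$, we have $T\equiv\{(1,0),(0,1)\}$, and the iterates may alternate. The objective has been used as a Lyapunov function for operators of this type by Alcantara~\&~Lee, whose general convergence theorem \cite[Theorem~4.4]{AL1} assumes that $T$ is single-valued at a cluster point; see also \cite{AL2}. Working with the sets $C_i$ makes that assumption unnecessary in the present setting.
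\end{remark}

\end{document}
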